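# Tuning Curves With Many Valleys for Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exploration methods for stochastic multiarmed bandits (MABs) with heavy-tailed rewards contain a scale parameter $c$ that is tuned in practice. Plots of the regret against $c$ usually show one valley, with too little exploration on its left and too much on its right. We ask whether the curve must have this shape. First, we compute the limiting curve of the minimax optimal robust upper confidence bound (MR-UCB) from a Legendre-type transform of each reward distribution. Second, we show that these curves approximate every nonnegative continuous function on a compact interval. Third, we construct fixed two-armed problems with bounded rewards on which the regret alternates between logarithmic and linear any prescribed number of times as $c$ grows. This also holds for the perturbed version of MR-UCB. Finally, we consider all two-armed methods that respond monotonically to rewards and have a polylogarithmic gap-dependent guarantee. Among them, the least worst case number of valleys over $T$ rounds is $\Theta(\ln T/\ln\ln T)$.**

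***Index Terms*— Heavy-tailed noise, hyperparameter tuning, multiarmed bandits (MABs), regret analysis.**

## I. Introduction

In a stochastic multiarmed bandit (MAB), an agent picks one of $K$ actions in each of $T$ rounds and observes a random reward of that action only. Its regret is the expected reward lost relative to always picking the best action. Most exploration methods add a bonus to an estimate of each mean, and a hyperparameter sets the size of the bonus.

This hyperparameter is hard to set when the rewards have only a finite $p$th moment $\nu_p$ for some $p\in(1,2]$. The robust upper confidence bound (UCB) of Bubeck *et al.* [1] and the minimax policy of Wei and Srivastava [2] take $\nu_p$ as an input. Lee *et al.* [3] replaced this input with a free scale $c$. Lee and Lim [4] combined the resulting estimator with a bonus in the style of MOSS [5]. They obtained MR-UCB and a version with bounded perturbations, called minimax optimal robust adaptively perturbed exploration (MR-APE).

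Lee and Lim also plotted the regret against $c$ [4, Sec. V-D]. They observed a valley and compared methods by the width of its plateau, which a Bernoulli perturbation increased. Such a comparison presumes that the good values of $c$ form one interval. So does any tuning procedure that stops enlarging $c$ once the regret rises.

In this article, we ask whether there is only one valley, and we show that there can be many. The reason is that a robust estimator discounts a rare large reward until the action has been sampled often enough. A larger $c$ may uncover the rare rewards of a suboptimal action before those of the optimal one. The agent then commits to the wrong action because it explored more. Our contributions are as follows.

1) We give a formula for the action to which MR-UCB commits when $c$ has order $(\ln T)^{-1/p}$. No larger order gives logarithmic regret.
2) We prove that the tuning curve of MR-UCB can approximate any nonnegative continuous function.
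3) We show that MR-UCB and MR-APE can have arbitrarily many logarithmic valleys separated by linear ridges. When all actions share one noise law, MR-UCB can still have ridges of height $T^{1-\eta}$.
4) We prove a lower bound on the number of valleys for a broad class of methods, and we give a method that matches it up to a constant factor.

## II. Background

The $i$th selection of action $a$ returns $Y_{a,i}$. All rewards are independent, and those of action $a$ are copies of a variable $Y_a$ with mean $r_a$ and $\mathbb E|Y_a|^p\le\nu_p<\infty$. As in [1], the law of $Y_a-r_a$ may depend on $a$. If it does not, the problem has *common noise*.

Let $\Delta_a:=\max_{a'}r_{a'}-r_a$, and let $n_a(t)$ count the selections of $a$ in $t$ rounds. The regret with parameter $c$ is

$$\mathcal R_T(c):=\sum_a\Delta_a\,\mathbb E[n_a(T)].\tag{1}$$

We call $c\mapsto\mathcal R_T(c)$ the *tuning curve*. Throughout, $T\ge3$, $L:=\ln T$, and $q:=p/(p-1)$.

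### A. Robust Exploration With a Scale Parameter

The $p$-robust estimator [3], which builds on [6] and [7], uses

$$\psi(x):=\operatorname{sgn}(x)\ln(1+|x|+b_p|x|^p).$$

Here $b_2=1/2$, and $b_p=(2y^{1-2/p}+y^{2-2/p})^{-p/2}\le1$ with $y=(2-p)/(p-1)$ for $p<2$. Put $u_n:=cn^{1/p}$ and $\ell_n:=\max\{1,\ln(T/(Kn))\}$. After $n$ selections, the estimate and the bonus are

$$\hat r_{a,n}:=\frac{u_n}{n}\sum_{i=1}^n\psi\Big(\frac{Y_{a,i}}{u_n}\Big),\qquad\beta_n:=\frac{u_n}{n}\ell_n.\tag{2}$$

MR-APE [4] tries each action once and afterward selects

$$a_t\in\arg\max_a\big\{\hat r_{a,n_a(t-1)}+\Gamma_{t,a}\beta_{n_a(t-1)}\big\}.\tag{3}$$

The perturbations $\Gamma_{t,a}$ are i.i.d., independent of the rewards, and bounded by $1+\epsilon$ in absolute value. We assume $\rho:=\mathbb P(\Gamma_{t,a}\ge1)>0$, which follows from the assumptions in [4]. MR-UCB is the case $\Gamma_{t,a}\equiv1$, with index $I_{a,n}:=\hat r_{a,n}+\beta_n$. Scaling $c$ and all rewards by one factor leaves the selections unchanged.

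It is shown in [3] that $-\ln(1-x+b_p|x|^p)\le\psi(x)\le\ln(1+x+b_p|x|^p)$. From this and the definition of $\psi$,

$$|\psi(x)-x|\le b_p|x|^p,\qquad\ln(1+|x|)\le|\psi(x)|\le2\ln(1+|x|).\tag{4}$$

We also use the deviation bound of [3], restated in [4, Th. 2]. For all $x>0$,

$$\mathbb P\Big(|\hat r_{a,n}-r_a|>\frac{u_n}{n}\Big(\frac{b_p\nu_p}{c^p}+x\Big)\Big)\le2e^{-x}.\tag{5}$$

Note that $u_n/n=cn^{-1/q}=c^pu_n^{1-p}$. We use none of the regret bounds of [4].

### B. Valleys and Earlier Results on Tuning

*Definition 1:* On a two-armed problem with gap $\Delta>0$, a tuning curve *has $v$ valleys* if there are $c_1<\dots<c_{2v-1}$ with $\mathcal R_T(c_j)\le\Delta T/3$ for odd $j$ and $\mathcal R_T(c_j)\ge2\Delta T/3$ for even $j$.

The lower level is the one that marks the plateau in [4]. The upper level is worse than choosing actions uniformly at random.

Audibert *et al.* [8] showed that too small an exploration constant can cause polynomial regret. Guo *et al.* [9] compared the costs of underexploration and overexploration for two Gaussian actions. Boutilier *et al.* [10] proved that the Bayes reward of an explore-then-commit rule is concave in its parameter, also for two Gaussian actions. Sharma and Suggala [11] used the piecewise constant dependence of UCB on its parameter to study tuning across tasks.

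Ashutosh *et al.* [12], Genalti *et al.* [13], and Genalti and Metelli [14] quantified the cost of not knowing the moment bound. Those results show that a given tuning fails on some problem. They do not describe how the good and bad tunings of one problem are arranged, and we know of no earlier result on this question for heavy tails. Table I lists our answers.

**TABLE I. Shapes of Tuning Curves**

| Method | Problem | Result |
|---|---|---|
| MR-UCB | Any fixed problem | Limit formula (Theorem 1) |
| MR-UCB | Fixed, finite support | Any continuous shape (Theorem 2) |
| MR-UCB, MR-APE | Fixed, two actions | $O(\ln T)$ and $\Theta(T)$ alternate (Theorem 3) |
| MR-UCB | Fixed, common noise | $O(\ln T)$ and $\Omega(T^{1-\eta})$ alternate (Theorem 4) |
| Any monotone $\Lambda$-efficient method | Worst case, two actions | $\Omega(\ln T/\ln\Lambda)$ valleys (Theorem 5) |
| Staged robust UCB | Any two actions | $O(1+\ln T/\ln\Lambda)$ valleys (Theorem 6) |

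## III. Tuning Curves of Existing Methods

In this section, we first identify the limiting curve of MR-UCB. We then determine which shapes it can take and how deep its valleys can be.

### A. Limiting Curve of MR-UCB

For $\theta>0$, put $c(\theta):=(\theta/L)^{1/p}$ and define

$$g_a(u):=u\,\mathbb E\psi(Y_a/u),\qquad V_a(\theta):=\inf_{u>0}\{g_a(u)+\theta u^{1-p}\}.\tag{6}$$

The next lemma shows that $V_a(\theta)$ is asymptotically the lowest value of the index of $a$.

*Lemma 1:* Fix a problem, and let $c=c_T$ satisfy $\theta_T:=c_T^pL\to\theta\in(0,\infty)$. For each $a$ and $\gamma>0$, there is $s<\infty$ such that, with probability tending to one,

$$V_a(\theta)-\gamma\le\min_{n\le T}I_{a,n}\le\min_{n\le sL}I_{a,n}\le V_a(\theta)+\gamma.$$

An action is abandoned when its index drops below all index values of another action. Comparing running minima in this way is a familiar device [5], [15]. It leads to the set of winners $\mathcal W(\theta):=\arg\max_aV_a(\theta)$.

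*Theorem 1:* Run MR-UCB with $c=c_T$ on a fixed problem.

1) If $\theta_T\to\theta\in(0,\infty)$, then $\mathbb E[n_a(T)]=o(T)$ for all $a\notin\mathcal W(\theta)$. In particular, $\mathcal R_T(c_T)/T\to\Delta_a$ when $\mathcal W(\theta)=\{a\}$.
2) If $\theta_T\to\infty$ and some action is suboptimal, then $\mathcal R_T(c_T)/\ln T\to\infty$.

By the second part, tuning for logarithmic regret forces $c=O((\ln T)^{-1/p})$. The first part gives two cases without linear ridges.

*Corollary 1:* We have $\mathcal R_T(c(\theta))=o(T)$ whenever $\theta\ge b_p\nu_p$. Under common noise, the same holds for every $\theta>0$.

The proofs are in Appendix A. The synthetic experiments of [4] use common noise, so the corollary is consistent with their single plateau.

### B. Arbitrary Shapes of the Curve

*Theorem 2:* The following hold for MR-UCB, with nonnegative and finitely supported rewards that do not depend on $T$.

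1) Let $J\subset(0,\infty)$ be a compact interval, $f:J\to[0,\infty)$ be continuous, and $\eta>0$. There is a problem with finitely many actions such that
$$\limsup_{T\to\infty}\ \sup_{\theta\in J}\big|\mathcal R_T(c(\theta))/T-f(\theta)\big|\le\eta.$$
2) Let $J_1,J_2\subset(0,\infty)$ be disjoint nonempty compact sets. There is a two-armed problem with gap one such that $\mathcal R_T(c(\theta))/T$ tends to zero uniformly on $J_1$ and to one uniformly on $J_2$.

Thus valleys can be arbitrarily narrow and arbitrarily close together. The proof, given in Appendix B, perturbs a deterministic reward. Different values of $\theta$ read $g_a$ at different points $u$, and a Fourier argument lets us prescribe the perturbation of $g_a$ at all these points at once.

### C. Logarithmic Valleys and Linear Ridges

Let $m$ be odd and $B\ge2$, and put

$$\pi_j:=B^{-j},\qquad d_j:=100^j,\qquad z_j:=d_j/\pi_j.\tag{7}$$

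In the *ladder problem* $\mathcal L(m,B)$, action 1 pays $z_j$ with probability $\pi_j$ for each odd $j\le m$. Action 2 does the same for each even $j\le m$. Otherwise, the reward is zero. Action 1 is optimal, and we write $\Delta$ for the gap. The rewards can be rescaled to $[0,1]$.

*Theorem 3:* For MR-APE, including MR-UCB, there are constants $B,C,T_0$ depending only on $p,\epsilon,\rho$ with the following property. Let $T\ge\max\{T_0,B^{3m}\}$ and $c_j:=3z_j(\pi_j/L)^{1/p}$. On $\mathcal L(m,B)$, for all $j\le m$ and $c\in[c_j,2c_j]$,

$$\begin{aligned}\mathcal R_T(c)&\le C\Delta B^j\ln T&&\text{if $j$ is odd},\\ \mathcal R_T(c)&\ge\Delta(T-CB^j\ln T)&&\text{if $j$ is even}.\end{aligned}$$

The proof is in Appendix C. At $c_j$, the estimator registers $z_1,\dots,z_j$ but discounts the larger rewards, so the owner of $z_j$ wins.

For fixed $m$, the problem does not depend on $T$, and the bounded perturbation removes none of the ridges. Since $B$ does not depend on $m$, the worst case number of valleys at horizon $T$ is $\Omega(\ln T)$. Moreover, the conditions on $c$ involve only $c^p\ln T$. Hence, with a sufficiently small fixed $c$, the same alternation occurs as the horizon grows.

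### D. Ridges Under Common Noise

Corollary 1 excludes linear ridges at $c(\theta)$ under common noise. The exponent one cannot be lowered in that statement.

*Theorem 4:* For each $m\ge1$ and $\eta\in(0,1)$, there are a finitely supported variable $\xi$ and numbers $0<\theta_1'<\theta_1<\dots<\theta_m'<\theta_m$ with the following property. If the two reward laws are those of $\xi+1$ and $\xi$, then, for every $j$ and all large $T$, MR-UCB satisfies

$$\mathcal R_T(c(\theta_j))=O(\ln T),\qquad\mathcal R_T(c(\theta_j'))\ge T^{1-\eta}.$$

The proof is in Appendix D.

## IV. Optimal Number of Valleys for Heavy-Tailed Rewards

We now ask whether another design could have a single valley. Here, a *method* is any family of possibly randomized policies for horizon $T$, indexed by $c>0$.

*Definition 2:* A method is *$\Lambda$-efficient*, where $\Lambda\ge1$, if $\mathbb E[n_a(T)]\le\Lambda(c/\Delta_a)^q$ for every suboptimal $a$ whenever all $p$th moments are at most $c^p$. It is *monotone* if making the rewards of an action stochastically larger never decreases its expected number of selections.

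Efficiency is the usual gap-dependent guarantee for a valid scale. Robust UCB has $\Lambda=O(\ln T)$ [1]. For two actions, the bounds stated in [4] have $\Lambda=O((\ln T)^q)$.

With two actions, an index method is monotone if each index is a nondecreasing function of that action's own rewards and does not use the other action's rewards. To see this, couple the rewards and the perturbations of two runs. Whenever their counts agree, the improved action is selected in the improved run if it is selected in the original one, so its count never falls behind. This covers MR-UCB, MR-APE, and robust UCB with the median of means.

### A. Lower Bound

*Theorem 5:* Let $\eta\in(0,1/3]$.

1) Let $B=3\cdot4^q\Lambda/\eta$, and let $m$ be odd with $B^{m+1}\le T$. There are $c_1<\dots<c_m$ such that, on $\mathcal L(m,B)$, every monotone $\Lambda$-efficient method has $\mathcal R_T(c_j)\le\eta\Delta T$ for odd $j$ and $\mathcal R_T(c_j)\ge(1-\eta)\Delta T$ for even $j$. In particular, its worst case number of valleys is at least
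$$\left\lfloor\frac{\ln T}{2\ln(9\cdot4^q\Lambda)}\right\rfloor.$$
2) Let $B=3K4^q\Lambda/\eta$ and $B^{K+1}\le T$. For any $\Delta_1,\dots,\Delta_K\ge0$ with minimum zero, there are a problem with these gaps and $c_1<\dots<c_K$ such that every $\Lambda$-efficient method, monotone or not, has $|\mathcal R_T(c_j)/T-\Delta_j|\le\eta\max_a\Delta_a$ for all $j$.

The proof is in Appendix E. It applies, at many scales in one problem, the standard idea of hiding a mean in a rare reward [1], [12], [13]. The second part uses rewards that are unlikely to appear within the horizon at all, whereas the first part does not.

### B. Staged Robust UCB

Algorithm 1 is the median-of-means UCB of [1] with infrequent index updates. Its estimator does not depend on $c$, so the run is determined by comparisons among a few affine functions of $c$.

**Algorithm 1** Staged Robust UCB

**Input:** $p$, $c$, $T$, and an integer $Q\ge2$

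1. Let $k$ be the least odd integer with $k\ge16L$. Set both indices to $+\infty$.
2. In each round, select the action with the larger index, breaking ties toward action 1.
3. When the count of an action reaches $kQ^i$ for an integer $i\ge0$, split its rewards into $k$ consecutive blocks of size $Q^i$. Reset its index to the median of the block means plus $16cQ^{-i/q}$.

*Theorem 6:* Let $\Lambda\ge(38\cdot32^q\ln T)^2$ and $Q=\lceil\sqrt\Lambda\rceil$. Algorithm 1 is monotone and $\Lambda$-efficient. On every two-armed problem, its tuning curve has at most $4+6\ln T/\ln\Lambda$ valleys.

The proof is in Appendix F. For polylogarithmic $\Lambda$ in this range, Theorems 5 and 6 show that the optimal number of valleys is $\Theta(\ln T/\ln\ln T)$.

## V. Conclusion

We have shown that the good values of a robust scale parameter need not form an interval. For MR-UCB, they follow the transform (6) and can be arranged almost arbitrarily. Bounded perturbation does not remove the ridges, and every monotone method with a polylogarithmic guarantee has an unbounded number of them in the worst case.

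Our constants are large, and we make no claim about how often several valleys occur on real data. Two questions remain open: whether symmetric common noise, as simulated in [4], excludes the ridges of Theorem 4, and whether the two-armed lower bound holds without monotonicity.

## Appendix A: Proofs for Theorem 1

*Proof of Lemma 1:* We omit the subscript $a$. By (4), $g$ is continuous, $|g|\le2\mathbb E|Y|$, and

$$|g(u)-r|\le b_p\nu_pu^{1-p}.\tag{8}$$

Thus $V$ is finite and $V\le r$. As an infimum of increasing affine functions, it is nondecreasing, concave, and continuous on $(0,\infty)$.

Choose $u^*$ with $g(u^*)+\theta(u^*)^{1-p}<V(\theta)+\gamma$. Choose $U>u^*$ with $\gamma U^{p-1}\ge b_p\nu_p+3\theta$. For large $T$, apply (5) with $x=2L$ to each $n\le T$ with $u_n>U$. Except with probability $2/T$, all these $n$ satisfy $I_n\ge r-\gamma\ge V(\theta)-\gamma$.

The remaining $n$ are at most $sL$, where $s:=2U^p/\theta$. Let $Z_n$ be the sum $\sum_{i\le n}\psi(Y_i/u_n)$ minus its expectation. Then

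$$I_n=g(u_n)+u_n^{1-p}\,\theta_T(\ell_n+Z_n)/L.\tag{9}$$

By (4), both $\psi(x)^2$ and $\psi(x)^4$ are at most a constant times $|x|^p$. Since $n\mathbb E|Y/u_n|^p\le\nu_pL/\theta_T$, we have, uniformly in $n$,

$$\mathbb EZ_n^4\le16n\,\mathbb E\psi(Y/u_n)^4+3\big(n\,\mathbb E\psi(Y/u_n)^2\big)^2=O(L^2).$$

Markov's inequality and a union bound give $\max_{n\le sL}|Z_n|\le L^{7/8}$ with probability $1-O(L^{-1/2})$.

On this event, the coefficient of $u_n^{1-p}$ in (9) tends to $\theta$ uniformly over $n\le sL$. Hence $I_n\ge V(\theta-o(1))$ for these $n$, which proves the lower bound. At $n=\lceil(u^*)^pL/\theta_T\rceil$, we have $u_n\to u^*$, and (9) gives the upper bound. □

*Proof of Theorem 1:* 1) Suppose $V_a(\theta)<V_{a'}(\theta)$, and take $\gamma$ below half the difference. By Lemma 1, with probability tending to one, some $n\le sL$ has $I_{a,n}<\min_{n'\le T}I_{a',n'}$. Action $a$ is never selected at this count. Thus $\mathbb E[n_a(T)]\le sL+o(T)$. The argument also applies along any subsequence of horizons.

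2) Fix $s>0$ and a suboptimal $a$, and let $n':=\lceil\sqrt T\rceil$. Use (5) with $x=L/4$, noting that $b_p\nu_p/c^p=o(L)$. With probability tending to one, all $n\le sL$ and all actions $a'$ satisfy

$$I_{a,n}\ge r_a+\tfrac12\theta_T^{1/p}s^{-1/q},\qquad I_{a',n'}\le r_{a'}+2cLT^{-1/(2q)}=r_{a'}+o(\theta_T^{1/p}).$$

For large $T$, no other action can then exceed $n'$ selections while $a$ has at most $sL$. Since $Kn'+sL<T$, we get $n_a(T)>sL$. As $s$ is arbitrary, the claim follows. □

*Proof of Corollary 1:* If $\theta\ge b_p\nu_p$, then (8) gives $V_a(\theta)=r_a$ for every $a$.

Now assume common noise, and set $g_a(\infty):=r_a$. Each infimum in (6) is attained in $(0,\infty]$. Since $\psi$ is strictly increasing, $g_{a_\star}>g_a$ on $(0,\infty]$ for an optimal $a_\star$ and a suboptimal $a$. Evaluating at a minimizer for $a_\star$ gives $V_{a_\star}(\theta)>V_a(\theta)$.

In both cases, all winners are optimal, and Theorem 1 applies. □

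## Appendix B: Proofs for Theorem 2

Write $k_y(u):=u\psi(y/u)$, so that $0\le k_y\le2y$ for $y\ge0$. The first lemma is a variant of the classical Wiener argument for translates.

*Lemma 2:* For each compact interval $\mathcal U\subset(0,\infty)$, the span of $\{k_y:y>0\}$ is dense in $C(\mathcal U)$.

*Proof:* By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $\mathcal U$ annihilating all $k_y$ is zero. Let $\tilde\mu$ be the image of $u\,\mu(du)$ under the logarithm, and let $\phi(t):=\ln(1+e^t+b_pe^{pt})$. Then $\phi*\tilde\mu=0$, and hence $\phi''*\tilde\mu=0$.

The function $\phi$ is convex, with limiting slopes $0$ and $p$. Thus $\phi''$ is integrable with integral $p$, and its Fourier transform is nonzero near the origin. The transform of $\tilde\mu$ therefore vanishes there. It is entire because $\tilde\mu$ has compact support, so $\mu=0$. □

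*Lemma 3:* Let $J\subset(0,\infty)$ be a compact interval, $h_1,\dots,h_K:\mathbb R\to\mathbb R$ be 1-Lipschitz, and $\eta>0$. For any prescribed gaps, there are nonnegative finitely supported rewards with these gaps such that

$$h_a(\theta)\ge\max_{a'}h_{a'}(\theta)-\eta\qquad\text{for all }\theta\in J,\ a\in\mathcal W(\theta).$$

*Proof:* *Step 1: a reference reward.* Choose $z>0$ with $\psi(z)+\max J<z$. Put $F(u,\theta):=k_z(u)+\theta u^{1-p}$ and $V_0(\theta):=\inf_uF(u,\theta)$.

On $J$, we have $V_0\le F(1,\max J)<z$. Also, $F(u,\theta)\ge F(u,\min J)$, which tends to infinity as $u\to0$ and to $z$ as $u\to\infty$. Hence all points where $F-V_0$ is sufficiently small have $u$ in one compact interval $\mathcal U\subset(0,\infty)$.

At an exact minimizer, differentiation gives $\vartheta(u)=\theta$, where $\vartheta(u):=u^pk_z'(u)/(p-1)$ is continuous. By compactness of $\mathcal U\times J$, there is $\gamma>0$ such that, for $\theta\in J$,

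$$F(u,\theta)\le V_0(\theta)+\gamma\ \Longrightarrow\ u\in\mathcal U\text{ and }|\vartheta(u)-\theta|\le\eta/5.\tag{10}$$

*Step 2: prescribing the winners.* By Lemma 2, there are a finite set $\mathcal Y\subset(0,\infty)$ and real weights $w_{a,y}$ such that

$$\Big|\sum_{y\in\mathcal Y}w_{a,y}k_y(u)-h_a(\vartheta(u))\Big|\le\eta/5\qquad(u\in\mathcal U).$$

Let $w:=\max|w_{a,y}|$. Give action $a$ mass $\kappa(w+w_{a,y})$ at each $y$ and a further mass $1-\kappa(2w|\mathcal Y|+1)$ at $z$. Put the remainder, which is at least $\kappa$, at zero. For small $\kappa>0$, these are probability laws with $\sup_u|g_a(u)-k_z(u)|\le\gamma/3$.

Every $u$ that comes within $\gamma/3$ of the infimum in (6) now satisfies the premise of (10). In particular, that infimum is attained in $\mathcal U$. If $u$ is a minimizer for $a'$, then

$$V_a(\theta)-V_{a'}(\theta)\le g_a(u)-g_{a'}(u)\le\kappa\big(h_a(\theta)-h_{a'}(\theta)+4\eta/5\big).\tag{11}$$

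*Step 3: prescribing the gaps.* Choose $H_a\ge0$ so that adding $H_a$ to the present mean of $a$ produces the required gaps. Move mass $\delta\le\kappa$ from zero to $H_a/\delta$.

This adds to $g_a(u)$ a nonnegative term of at most $2\delta u\ln(1+H_a/(\delta u))$, which tends to zero uniformly on $\mathcal U$ as $\delta\to0$. For small $\delta$, each $V_a$ therefore increases by between $0$ and $\kappa\eta/5$ on $J$. If $a$ is a winner in the new problem, (11) gives $0\le h_a(\theta)-h_{a'}(\theta)+\eta$. □

*Proof of Theorem 2:* 1) Choose $\eta'>0$ so that $f$ varies by at most $\eta$ over distance $2\eta'$. Let $\theta_1,\dots,\theta_{K-1}$ be an $\eta'$-net of $J$. For $a<K$, set $h_a(\theta)=-|\theta-\theta_a|$ and $\Delta_a=f(\theta_a)$. Set $h_K\equiv-3\eta'$ and $\Delta_K=0$.

Apply Lemma 3 with tolerance $\eta'$. Every $a\in\mathcal W(\theta)$ has $a<K$ and $|\theta-\theta_a|\le2\eta'$, so $|\Delta_a-f(\theta)|\le\eta$. If the uniform bound failed, it would fail along a sequence of horizons whose parameters converge in $J$. This contradicts Theorem 1.

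2) Take $J\supset J_1\cup J_2$, $h_a=-\operatorname{dist}(\cdot,J_a)$, gaps $(0,1)$, and a tolerance below $\operatorname{dist}(J_1,J_2)$. Then $\mathcal W(\theta)=\{a\}$ on $J_a$, and the same argument applies. □

## Appendix C: Proofs for Theorem 3

*Lemma 4:* Let $Y_1,\dots,Y_n$ be independent copies of $Y\ge0$, and let $z,u>0$. If $n\mathbb E[\sqrt{Y/u}\,\mathbb I(Y>z)]\le L$, then

$$\mathbb P\Big(\sum_{i\le n}\psi(Y_i/u)\,\mathbb I(Y_i>z)>12L\Big)\le T^{-2}.$$

*Proof:* By (4), $e^{\psi(x)/4}\le1+\sqrt x$ for $x\ge0$. The exponential of one quarter of the sum thus has expectation at most $e^L$. Apply Markov's inequality. □

We will use the following identity. If $c=\lambda z(\pi/L)^{1/p}$, $d=\pi z$, and $s=\pi n/L$, then

$$u_n=\lambda zs^{1/p},\qquad Lu_n/n=\lambda ds^{-1/q}.\tag{12}$$

*Proof of Theorem 3:* Set

$$S=(1728(1+\epsilon))^q,\quad k=\lceil2/\rho\rceil,\quad C_0=(k+1)(S+1),\quad B=100(C_0+1)^2.$$

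Choose $T_0$ so that $C_0T^{1/3}L\le\sqrt T/2$ for all $T\ge T_0$. Fix $j$, and write $z,\pi,d$ for $z_j,\pi_j,d_j$. Then (12) holds with $\lambda\in[3,6]$.

Call the action that pays $z$ the *leader* and the other one the *follower*. Put $n_1=\lceil SL/\pi\rceil$ and $n_2=(k+1)n_1$. Then $n_2\le C_0L/\pi\le\sqrt T/2$, so $\ell_n\ge L/2$ for $n\le n_2$. Also, $\ell_n\le L$ for all $n$. By (12),

$$(1+\epsilon)\beta_n\le(1+\epsilon)Lu_n/n\le d/288\qquad(n\ge n_1).\tag{13}$$

*Step 1: the leader.* If $s<16$, then $\hat r_n\ge0$ and $\beta_n\ge3d/8$, because $q\ge2$.

If $s\ge16$, then $u_n\ge z$ and $u_n\psi(z/u_n)\ge z\ln2$. By the Chernoff bound, $z$ occurs at least $n\pi/2$ times except with probability $e^{-n\pi/8}\le T^{-2}$. In that case, $\hat r_n\ge d/3$.

Hence, except with probability $1/T$, the leader's index in (3) exceeds $d/4$ whenever its perturbation is at least one or its count is at least $n_1$.

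*Step 2: the follower.* Let $n_1\le n\le n_2$. Each $z_i$ with $i<j$ occurs at most $2n\pi_i$ times except with probability $e^{-n\pi_i/3}\le T^{-2}$. These rewards then contribute at most $4\sum_{i<j}d_i\le4d/99$ to the estimate. For the larger rewards,

$$n\sum_{i>j}\pi_i\sqrt{z_i/u_n}\le C_0L\sum_{l\ge1}(100/B)^{l/2}=L.$$

By Lemma 4 and (13), they contribute at most $d/24$ except with probability $T^{-2}$.

The total failure probability is at most $mn_2T^{-2}\le1/T$, since $m\le L$. Outside this event, the follower's index in (3) is at most $d(4/99+1/24+1/288)<d/10$ at every count in $[n_1,n_2]$.

*Step 3: the selections.* Suppose the follower reaches count $n_1$, and consider the next $kn_1$ rounds. Its count cannot exceed $n_2$ during them. The leader's perturbations in these rounds are independent of the past and of the rewards. By the Chernoff bound, at least $n_1$ of them are at least one, except with probability $e^{-n_1/4}\le1/T$.

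By Steps 1 and 2, the leader is selected in each such round. Unless the horizon ends first, it therefore reaches count $n_1$ and is selected in every later round.

The follower is thus selected at most $n_2$ times with probability at least $1-3/T$. Its expected count is at most $(C_0+3)B^jL$. The leader is optimal exactly when $j$ is odd, which proves both bounds. □

## Appendix D: Proofs for Theorem 4

*Proof of Theorem 4:* Define

$$\omega(\lambda):=\inf_{s>0}\big\{s^{1/p}\ln(1+\lambda^{-1}s^{-1/p})+s^{-1/q}\big\}.$$

The first term increases in $s$ and diverges for fixed $s$ as $\lambda\to0$. The second diverges as $s\to0$. Thus $\omega(\lambda)\to\infty$ as $\lambda\to0$. Put $s_0=\eta/5$, and fix $\lambda<1$ with $\omega(\lambda)>1+s_0^{-1/q}$.

In this proof, let $D=20/\lambda$, $d_j=D^j$, and $\mu_j=\sum_{i\le j}d_i$. Let $\xi$ equal $z_j=d_j/\pi_j$ with probability $\pi_j$ for $j\le m$, and zero otherwise. We require $\pi_1\le1/4$ and $\pi_{j+1}\le\pi_j/2$, and we set $\theta_j'=\lambda^pz_j^p\pi_j$. The parameters are chosen in the order $\pi_1,\theta_1,\pi_2,\theta_2,\dots$, as described in Step 2.

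*Step 1: the ridges.* Let $c=c(\theta_j')$. Keep only the reward $z_j$ in $g_2$, and substitute $u=\lambda z_js^{1/p}$ in (6). By (4), this gives $V_2(\theta_j')\ge\lambda d_j\omega(\lambda)$.

Let $n=\lceil s_0L/\pi_j\rceil$. The first $n$ copies of $\xi$ for action 1 are all below $z_j$ with probability at least

$$(1-2\pi_j)^n\ge e^{-4\pi_jn}\ge e^{-1}T^{-4\eta/5}.$$

Given this event, each of these rewards has mean at most $1+2\mu_{j-1}\le5d_j/D$. The estimate is at most twice the sample mean. By Markov's inequality, $\hat r_{1,n}\le\lambda d_j$ with conditional probability at least $1/2$. In that case, (12) gives

$$I_{1,n}\le\lambda d_j(1+s_0^{-1/q})<V_2(\theta_j').$$

By Lemma 1, every index of action 2 exceeds the middle expression with probability tending to one, independently of action 1. Action 1 is then selected at most $n$ times. For large $T$, the regret is at least $(T-n)T^{-4\eta/5}/(3e)\ge T^{1-\eta}$.

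*Step 2: the valleys.* Let $\tilde r_{a,n}$ be the estimate computed with $\xi\mathbb I(\xi\le z_j)$ in place of $\xi$. The corresponding means are $\mu_j+1$ and $\mu_j$, and these reward laws do not depend on the later $\pi_i$.

Put $s'=1024(z_j+1)^2$. Choose $\theta_j>\theta_j'$ so large that

$$(z_j+1)^p(\theta_js')^{-1/q}\le\tfrac1{16},\qquad\tfrac12\theta_j^{1/p}(s')^{-1/q}\ge\mu_j+1,$$

and let $c=c(\theta_j)$. Each $\tilde r_{a,n}$ is an average of independent terms in $[0,2(z_j+1)]$. By Hoeffding's inequality and (8), both estimates are within $1/8$ of their respective means for all $s'L\le n\le T$, except with probability $4/T$.

For $n<s'L$ and large $T$, we have $\beta_n\ge\mu_j+1$. Since $\hat r_{1,n}\ge\tilde r_{1,n}\ge0$, every index of action 1 is then at least $\mu_j+7/8$.

Choose $s\ge s'$ with $13\theta_j^{1/p}s^{-1/q}\le1/2$, and let $n=\lceil sL\rceil$. Require the later $\pi_i$ to be so small that $\theta_{j+1}'>\theta_j$ (when $j<m$) and

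$$(s+1)(\theta_js)^{-1/(2p)}\sum_{i>j}\sqrt{\pi_id_i}\le1.$$

These requirements do not involve $T$. They can be met because $\theta_i'=\lambda^pd_i^p\pi_i^{1-p}$ diverges as $\pi_i\to0$. Lemma 4 now shows that, except with an additional probability $T^{-2}$,

$$I_{2,n}\le\tilde r_{2,n}+13Lu_n/n\le\mu_j+5/8.$$

Action 2 is then selected at most $n$ times. Hence $\mathcal R_T(c(\theta_j))\le\lceil sL\rceil+5$. □

## Appendix E: Proofs for Theorem 5

*Proof of Theorem 5:* Use (7), and put $c_j=(2\pi_j)^{1/p}z_j$.

1) Fix $j$, and define the leader and the follower as in Appendix C. First replace all rewards above $z_j$ with zero. Both $p$th moments are then at most $c_j^p$, and the leader is better by at least $d_j/2$. Efficiency bounds the follower's expected count by

$$\Lambda(2c_j/d_j)^q\le4^q\Lambda B^j.\tag{14}$$

Next restore the leader's large rewards, and let $N$ be the follower's count in this problem. By monotonicity, (14) still bounds $\mathbb EN$.

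Finally, restore the follower's large rewards, using the same underlying draws and internal randomness. The two runs coincide unless one of its first $N$ original rewards exceeds $z_j$. The event $\{N\ge i\}$ is independent of its $i$th reward. The runs therefore differ with probability at most

$$\mathbb EN\sum_{l>j}\pi_l\le2\cdot4^q\Lambda/B.$$

In $\mathcal L(m,B)$, the follower's expected count is thus at most $4^q\Lambda(B^j+2T/B)\le\eta T$. This proves both regret bounds. Taking $\eta=1/3$ and $m=2v-1$ gives the stated number of valleys.

2) Let action $j$ pay $z_j$ with probability $\pi_j$, an extra reward $BTH_j$ with probability $1/(BT)$, and zero otherwise. Choose $H_j\ge0$ to produce the prescribed gaps.

For fixed $j$, replace with zero all extra rewards and all rewards of the actions $i>j$. Action $j$ is now best by at least $d_j/2$. As in (14), the other actions receive at most $K4^q\Lambda B^j$ selections in expectation at $c_j$.

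By the same coupling, restoring the removed rewards changes the run with probability at most $(K4^q\Lambda+1)/B$. Hence $\mathbb E[T-n_j(T)]\le3K4^q\Lambda T/B=\eta T$, which gives the claim. □

## Appendix F: Proofs for Theorem 6

*Proof of Theorem 6:* Each index is nondecreasing in its action's rewards, so the method is monotone.

*Step 1: efficiency.* Suppose both $p$th moments are at most $c^p$, which implies $\Delta\le2c$. The von Bahr–Esseen inequality [16] states that $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for independent centered variables. Since $\mathbb E|Y_a-r_a|^p\le2^pc^p$, a block mean at stage $i$ has error above $16cQ^{-i/q}$ with probability at most $2/8^p\le1/4$.

By Hoeffding's inequality, the median has such an error with probability at most $e^{-k/8}\le T^{-2}$. Except with probability $2/T$, all medians are accurate. The suboptimal action is then never selected after reaching the first stage with $32cQ^{-i/q}<\Delta$. Its expected count is at most

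$$kQ(32c/\Delta)^q+2\le19LQ\,32^q(c/\Delta)^q\le\Lambda(c/\Delta)^q.$$

*Step 2: the number of valleys.* Fix arbitrary reward sequences. Let $M_a(n;c)$ be the least index of action $a$ over counts $0,\dots,n$. For $0\le n<T$, we claim that

$$n_1(T)>n\iff M_1(n;c)\ge M_2(T-n-1;c).\tag{15}$$

Suppose the inequality holds. While action 1 has count at most $n$, action 2 cannot pass the count at which its minimum is attained. Thus $n_1(T)\le n$ would imply $n_2(T)\le T-n-1$, which is impossible.

Suppose the inequality fails. While action 2 has count at most $T-n-1$, action 1 cannot pass the count at which its minimum is attained. Thus $n_1(T)>n$ is impossible. This proves (15).

There are at most $h:=1+2L/\ln\Lambda$ stages. As a function of $c$, each side of the inequality in (15) is either identically infinite or a minimum of at most $h$ affine functions. Hence $(0,\infty)$ splits into at most $2h$ consecutive intervals, sharing their endpoints, on each of which the indicator of (15) is monotone.

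Summing over $n$, the total variation of $c\mapsto n_1(T)$ is at most $2hT$. Taking expectations, that of $\mathcal R_T$ is at most $2h\Delta T$. A curve with $v$ valleys has total variation at least $2(v-1)\Delta T/3$. Therefore $v\le3h+1=4+6L/\ln\Lambda$. □
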